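# On the Number of Critical Points in the Hopfield Neural Network Model

Claude

*Autonomous unpublished manuscript*

We count the solutions of the mean field equations for the Hopfield model with $p$ unbiased binary patterns and no external field, in the limit where the number of spins tends to infinity first. Koch and Piasko proved that the $3^p$ symmetric solutions are the only ones in an interval of inverse temperatures $\beta$ whose length is exponentially small in $p$. We show that, for every $p\ge4$, the exact interval is $1<\beta\le\beta_*\approx1.7409$. At every fixed $\beta$, the number of solutions is at most exponential in $p$. The base 3 does not persist, however: we construct arbitrarily large values of $\beta$, independent of $p$, at which there are more than $5^p$ solutions for all large $p$.

**KEY WORDS:** Neural network; mean field theory; critical points; asymmetric mixtures.

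## 1. INTRODUCTION AND MAIN RESULTS

We consider Hopfield's model [1] with $p$ patterns in zero external field. Let $d=2^p$, let $e_1,\dots,e_d$ be the corners of $[-1,1]^p$, and let $P$ be the orthogonal projection in $\mathbb R^d$ onto the span of the $p$ vectors $e^\mu=(e^\mu_1,\dots,e^\mu_d)$. In the formulation of Koch and Piasko [2], the free energy landscape of the infinite system is the function

$$f_\beta(y)=\frac1d\sum_{k=1}^d\int_0^{y_k}\tanh^{-1}(t)\,dt-\frac{\beta}{2d}\|Py\|^2,\qquad y\in(-1,1)^d \tag{1.1}$$

Let $T=1/\beta$, and let $\xi_1,\xi_2,\dots$ be independent symmetric signs. The substitution $y_k=\tanh(\sum_\mu x_\mu e^\mu_k)$ identifies the critical points of $f_\beta$ with the solutions $x\in\mathbb R^p$ of

$$Tx_\mu=\mathbb E[\xi_\mu\tanh h],\quad 1\le\mu\le p,\qquad h=\sum_{\mu=1}^p x_\mu\xi_\mu \tag{1.2}$$

Here $Tx_\mu$ is the overlap with the $\mu$th pattern. We denote the number of solutions by $\mathcal N(\beta,p)$. The set of solutions is invariant under permutations and sign changes of the components, and Bessel's inequality gives $\|x\|\le\beta$.

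A solution is called *symmetric* if its nonzero components have a common absolute value. For $\beta>1$ there are exactly $3^p$ symmetric solutions [2, Theorem 1.3]. According to [2, Theorem 1.4(i)], there are no other solutions if

$$1<\beta<1+(9\cdot2^p+500p^8)^{-1} \tag{1.3}$$

and the authors point out that this condition is too restrictive. Our aim is to find out how far their result extends, both as a classification of the critical points and as an estimate of their number.

The free energy computed in [2] has since been obtained for far more patterns [5], and the minima near the patterns are well understood [6]. Less is known about the other critical points. Their bifurcation at $\beta=1$ is discussed in [4], and Gayrard [7] has constructed asymmetric minima at zero temperature. Amit, Gutfreund, and Sompolinsky [3] found, partly numerically, that asymmetric solutions first appear at $T\approx0.57$, where they branch off from the mixtures of two patterns. We know of no published proof that none appear earlier. Our first result provides one, for all $p$.

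Let $a$ be the positive zero of $u(3+\cosh4u)-\sinh4u$. It is unique, since the first nonzero Taylor coefficient of this function is negative and the others are positive. Define

$$T_*=\frac1{\beta_*}=\frac{\tanh 2a}{2a};\qquad a\approx0.80306,\quad T_*\approx0.57442,\quad\beta_*\approx1.74089 \tag{1.4}$$

**Theorem 1.1.**

(i) If $1<\beta\le\beta_*$, then for every $p$ all solutions of (1.2) are symmetric, and $\mathcal N(\beta,p)=3^p$.

(ii) If $\beta>\beta_*$ and $p\ge4$, then at least $2p(p-1)3^{p-3}$ solutions are not symmetric.

Thus, beyond $\beta_*$, the symmetric solutions form a vanishing fraction of the total as $p\to\infty$. A weaker form of symmetry survives at all temperatures. To state it, we call $\beta$ *resonant* if there is a random variable $h=\sum_jy_j\xi_j+\sigma G$, with $y\in\ell^2$, $\sigma\ge0$, and $G$ an independent standard Gaussian, such that

$$Ty_j=\mathbb E[\xi_j\tanh h]\ \text{ for all }j,\qquad \mathbb E\tanh'(h)=T,\qquad\mathbb E\tanh'''(h)=0 \tag{1.5}$$

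**Theorem 1.2.** For every $\beta>1$ there are constants $M$ and $C$, independent of $p$, with the following properties.

(i) The nonzero components of any solution of (1.2) take at most $M$ distinct absolute values, and $\mathcal N(\beta,p)\le C^p$.

(ii) If $\beta$ is not resonant, then $\mathcal N(\beta,p)\le(p+1)^C\,3^p$.

The system (1.5) has one more equation than it has unknowns. One might therefore hope that $\mathcal N(\beta,p)=3^{p+o(p)}$ for every $\beta>1$. Our last result shows that this is false.

**Theorem 1.3.** There is a sequence $\beta_k\to\infty$ such that, for each $k$, we have $\mathcal N(\beta_k,p)>5^p$ for all sufficiently large $p$.

We expect the resonant values of $\beta$ to be isolated, but we do not prove this.

The three theorems are proved in Sections 2, 3, and 4. As in Haagerup's work on the Khintchine inequality [8], we use products of cosines to handle sums of signs. The identity

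$$\tanh z=\int_0^\infty\frac{\sin zt}{\sinh(\pi t/2)}\,dt \tag{1.6}$$

shows that the equation (1.2) for a component $x_\mu\ne0$ is equivalent to

$$T=\int_0^\infty\frac{\tan x_\mu t}{x_\mu}\prod_{\nu=1}^p\cos(x_\nu t)\,\frac{dt}{\sinh(\pi t/2)} \tag{1.7}$$

Here and below, the poles of a tangent are cancelled by the corresponding cosine. The equation for a vanishing component holds automatically.

## 2. THE SYMMETRIC REGIME

In this section we prove Theorem 1.1. The idea is that two unequal components force the sum of the remaining terms in $h$ to concentrate near $\pm a$, more strongly than the other equations allow.

Let $C_*=\cosh2a\approx2.59204$, and define

$$J(u^2)=\frac{u\coth2u-1/2}{u^2}=\sum_{n\ge1}\frac4{\pi^2n^2+4u^2} \tag{2.1}$$

The function $J$ is decreasing and convex, and $J(0)=2/3$. The equation for $a$ can be written as $T_*=1-2a^2T_*^2$, which gives $J(a^2)=T_*$. We begin with two elementary estimates.

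**Proposition 2.1.** For $1\le c\le3$ and all real $z$,

$$\Big|\cos\frac{\pi z}{2a}\Big|\le[1.64+0.46(c-1)]\,\frac{|\cosh2z-C_*|}{c+\cosh2z} \tag{2.2}$$

*Proof.* Suppose first that $z=sa$ with $0\le s\le1$. The product formula for the cosine and the power series for $\cosh$ give

$$\cos(\pi s/2)\le(1-s^2)e^{-(\pi^2/8-1)s^2},\qquad C_*-\cosh2z\ge(1-s^2)\big[C_*-1+(C_*-1-2a^2)s^2\big]$$

Since $1+\cosh2z\le2e^{z^2}$, it suffices to check that

$$(c-1)e^{-0.2337s^2}+2e^{0.4113s^2}\le[1.64+0.46(c-1)](1.592+0.302s^2)$$

The left side is convex in $s^2$, the right side is linear in $s^2$, and the inequality holds at $s=0$ and $s=1$.

Now let $z=a+\zeta$ with $\zeta\ge0$. We have $(c+\cosh 2z)/(1+\cosh2z)\le1+(c-1)/(1+C_*)$ and $1.64/(1+C_*)<0.46$, so we may take $c=1$. We must then show that

$$|\sin t|\le1.64H(\zeta),\qquad t=\frac{\pi\zeta}{2a},\qquad H(\zeta)=1-\frac{\cosh^2a}{\cosh^2(a+\zeta)}$$

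As $H$ is increasing, it is enough to consider $t\le\pi/2$. From $H(0)=0$, $H'(0)=2\tanh a$, and $H''\ge-\frac23\cosh^2a$ we get $1.64H\ge1.116t-0.257t^2$. On the same interval, $\sin t\le t-0.146t^3$. The assertion follows because $0.116-0.257t+0.146t^2$ has no real zero. ∎

**Proposition 2.2.** Let $m(u)=\sinh 2u/[u(\cosh2u+C_*)]$. For $0<u^2\le2a^2$,

$$0\le T_*-m(u)\le0.0226\,(1-u^2/a^2)^2 \tag{2.3}$$

*Proof.* Define $K(u^2)=\beta_*u^{-1}\sinh2u-\cosh2u$, so that

$$T_*-m(u)=T_*\,\frac{C_*-K(u^2)}{\cosh2u+C_*}$$

We have $K(a^2)=C_*$, and $K'(a^2)=0$ because $J(a^2)=T_*$. The Taylor coefficients of $K$ of order two and higher are negative, since $2\beta_*<5$. Hence the second divided difference $[C_*-K(t)]/(t-a^2)^2$ is positive and increasing for $t\ge0$. It remains to note that $C_*-K(2a^2)<0.141$ and $0.141\,T_*/(1+C_*)<0.0226$. ∎

The main estimate involves the cubic $F(w)=0.176(1-w)(1.64+0.9w)^2$. For $0\le w\le1$ it satisfies

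$$F(w)\le\min\{0.475,\ \ 0.61-0.445w,\ \ 1.14(1-w)\} \tag{2.4}$$

**Proposition 2.3.** Let $T\ge T_*$, and let $x$ be a solution of (1.2) with $x_1>x_2>0$. Define

$$w=\frac{x_1^2+x_2^2}{a^2},\qquad\varepsilon=1-w-8(T-T_*),\qquad\omega=\frac12\Big(1+\prod_{\mu\ge3}\cos\frac{\pi x_\mu}a\Big)$$

Then $w<1$, and

$$\omega\le\frac{\varepsilon}{1-w}F(w)\le F(w) \tag{2.5}$$

*Proof.* Let $Z=\sum_{\mu\ge3}x_\mu\xi_\mu$, $u_\pm=x_1\pm x_2$, and $c_\pm=\cosh2u_\pm$. Adding and subtracting the first two equations in (1.2), we obtain

$$Tu_\pm=\mathbb E\tanh(u_\pm+Z) \tag{2.6}$$

The variable $Z$ is symmetric, and

$$\tfrac12[\tanh(u+Z)+\tanh(u-Z)]=\frac{\sinh2u}{\cosh2u+\cosh2Z} \tag{2.7}$$

Thus the two variables $X_\pm=u_\pm^{-1}\sinh(2u_\pm)/(c_\pm+\cosh2Z)$ both have mean $T$. By partial fractions, $X_+X_-$ is a linear combination of $X_+$ and $X_-$. This gives $\mathbb EX_+X_-=TI$, where

$$I=\frac{x_1\coth2x_1-x_2\coth2x_2}{x_1^2-x_2^2}=\sum_{n\ge1}\frac{4}{\pi^2n^2+4a^2w+4a^4Q/(\pi^2n^2)} \tag{2.8}$$

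and $Q=4x_1^2x_2^2/a^4\le w^2$.

Both $X_\pm$ are decreasing functions of $|Z|$, so their covariance is nonnegative. Therefore $J(a^2)\le T\le I<J(a^2w)$, which shows that $w<1$. By comparing the first terms in (2.1) and (2.8), and using the convexity of $J$, we find

$$I-T_*\le(\tfrac23-T_*)(1-w)-0.004\,Q \tag{2.9}$$

Let $m_\pm=m(u_\pm)$. Since $u_\pm^2<2a^2$, Proposition 2.2 gives $m_\pm\ge0.5518$ and

$$(T_*-m_+)(T_*-m_-)\le0.0226^2\,[(1-w)^2-Q]^2\le0.00052\,(1-w+Q)$$

We also have $m_++m_--I>0.43$. Consequently,

$$\begin{aligned}\mathbb E(X_+-m_+)(X_--m_-)&=T_*(I-T_*)+(T_*-m_+)(T_*-m_-)-(T-T_*)(m_++m_--I)\\&\le0.05355\,\varepsilon\end{aligned} \tag{2.10}$$

For a lower bound, let $c=(c_++c_-)/2=\cosh2x_1\cosh2x_2$. Since $\ln\cosh\sqrt t$ is concave and $\sinh^2\sqrt t$ is convex,

$$c-1\le\sinh^2(a\sqrt{2w})\le w\sinh^2(a\sqrt2)\le1.95w$$

By Proposition 2.1, the left side of (2.10) is

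$$m_+m_-\,\mathbb E\frac{(\cosh2Z-C_*)^2}{(c_++\cosh2Z)(c_-+\cosh2Z)}\ \ge\ m_+m_-\,\mathbb E\Big(\frac{\cosh2Z-C_*}{c+\cosh2Z}\Big)^2\ \ge\ \frac{0.5518^2}{(1.64+0.9w)^2}\,\mathbb E\cos^2\frac{\pi Z}{2a}$$

The last expectation equals $\omega$, and $0.05355/0.5518^2<0.176$. ∎

*Proof of Theorem 1.1(i).* Suppose that $x$ is not symmetric. We may assume that all components are nonnegative, that $x_1$ is the largest, and that $x_2>0$ is the largest of those smaller than $x_1$. Let $s_\mu=x_\mu/a$. By Proposition 2.3, all $s_\mu$ are less than 1.

Assume first that $\frac12<s_\mu\le s_2$ for some $\mu\ge3$. Then

$$|\cos\pi s_\mu|\le\pi(s_2-\tfrac12)\le\pi(s_2^2-\tfrac14)\le\tfrac\pi2(w-\tfrac12)$$

so that $\omega\ge\frac12-\frac\pi4(w-\frac12)$. This exceeds $0.61-0.445w$ if $w\le0.8$, and it exceeds $1.14(1-w)$ if $w\ge0.8$. Either way, (2.4) and (2.5) are contradicted.

Thus, for $\mu\ge3$, either $s_\mu=s_1$ or $s_\mu\le\frac12$. Since $\omega<\frac12$, the product in the definition of $\omega$ is negative. It follows that $s_1>\frac12$, and that the number $k$ of components of $x$ equal to $x_1$ is even.

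Suppose that $k\ge4$, and let $S$ be the sum of four of the corresponding signs. By (1.2) and (2.7),

$$4T_*x_1\le\mathbb E[S\tanh h]\le\mathbb E[S\tanh(x_1S)]=\tanh2x_1+\tfrac12\tanh4x_1$$

At $x_1=a/\sqrt2$ the left side exceeds $1.304$, while the right side is less than $1.303$. By concavity, $s_1^2<\frac12$. The ratio $|\cos\pi s|^3/(s^2-\frac14)$ increases on $(\frac12,\frac34)$, as one sees from its logarithmic derivative and the bound $t\cot t\ge\pi/4$ on $(0,\pi/4]$. Its value at $s^2=\frac12$ is less than $0.89$. Hence

$$\omega\ge\tfrac12(1-|\cos\pi s_1|^3)\ge\tfrac12-0.445(w-\tfrac14)>0.61-0.445w$$

which is again a contradiction.

There remains the case $k=2$, say $x_3=x_1$. Let $V=\sum_{\mu\ge4}x_\mu^2$. We apply (2.6) to the sum $x_1+x_3$, and use Taylor's formula with $|\tanh''|\le0.77$:

$$0.385(x_2^2+V)\ge\tanh2x_1-2Tx_1$$

The function $\tanh2u-2T_*u-0.385(a^2-u^2)$ is concave on $[a/2,a]$, positive at $a/2$, and zero at $a$. It is therefore nonnegative at $x_1$, and

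$$V\ge a^2(1-w)-\frac{2a}{0.385}(T-T_*)\ge a^2\varepsilon$$

Since $0\le\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, it follows that $\omega\ge g(\varepsilon)$, where $g(t)=\frac12(1-e^{-4.93t})$. We also have $\omega>0$, because $|\cos\pi s_3|<1$. So $0<\varepsilon\le1-w$, and (2.5) together with the concavity of $g$ gives $g(1-w)\le F(w)$.

On the other hand, $g(0.62)>0.476$ and $g(0.36)>0.415$. As $g$ is increasing and concave, $g(1-w)$ exceeds $0.475$ for $w\le0.38$, exceeds $0.61-0.445w$ for $0.38\le w\le0.64$, and exceeds $1.14(1-w)$ for $0.64\le w<1$. This contradicts (2.4). ∎

The solutions used for part (ii) have the form proposed in [3]. The two instabilities that produce them are also known from that paper.

*Proof of Theorem 1.1(ii).* The solutions of (1.2) are the critical points of $\Phi(x)=\frac T2\|x\|^2-\mathbb E\ln\cosh h$. Let $k$ be even, with $2\le k\le p-2$, and consider the plane of vectors $(u,u,t,\dots,t,0,\dots,0)$ with $k$ entries $t$. The function $\Phi$ has a minimum on the sector $0\le t\le u$. It is not at the origin, since $T<1$.

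By symmetry, $\nabla\Phi$ is tangent to the plane, and on each boundary ray it is tangent to that ray. Thus the minimizer solves (1.2). If it lies on a ray, the Hessian of $\Phi$ is nonnegative on a half-plane of directions, and hence on the whole plane. We show that this is impossible.

If $t=0$, then $\tanh2u=2Tu$, so $u>a$. By the definition of $a$,

$$\partial_t^2\Phi=k\big[T-\tfrac12(1+\cosh^{-2}2u)\big]<0$$

If $t=u$, let $g(s)=\mathbb E\tanh(s+u\xi_3+\dots+u\xi_{k+2})$. On vectors in $\mathbb R^{k+2}$ with zero sum, the Hessian acts as multiplication by $T-g'(0)$. By (1.6),

$$g'(s)=\int_0^\infty\frac{\tau\cos(s\tau)\cos^k(u\tau)}{\sinh(\pi\tau/2)}\,d\tau<g'(0),\qquad s\neq0$$

Since $g(2u)=2Tu$ by (2.6), we get $T-g'(0)<0$.

The minimizer therefore has $0<t<u$. Taking all its images under the symmetries, for all $k$, we obtain

$$4\binom p2\sum_{k\ge2,\ k\text{ even}}\binom{p-2}k2^k\ \ge\ p(p-1)(3^{p-2}-3)\ \ge\ 2p(p-1)3^{p-3}$$

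solutions that are not symmetric. ∎

## 3. UPPER BOUNDS AT LOW TEMPERATURE

In this section $\beta>1$ is fixed. We first show that each additional small value among the components imposes one additional condition on the limiting distribution of $h$.

Consider a sequence of solutions, with $p$ allowed to vary, normalized so that $x_1\ge x_2\ge\dots\ge0$. Then $x_j\le\beta/\sqrt j$. Along a subsequence, $x_j\to y_j$ for each $j$, and $\|x\|^2\to\|y\|^2+\sigma^2$ for some $\sigma\ge0$. It follows that

$$\prod_j\cos x_jt\ \to\ \varphi(t)=e^{-\sigma^2t^2/2}\prod_j\cos y_jt$$

This is the characteristic function of $h_\infty=\sum_jy_j\xi_j+\sigma G$. By (1.7) and dominated convergence, $Ty_j=\mathbb E[\xi_j\tanh h_\infty]$ for all $j$.

**Proposition 3.1.** Suppose that the solutions in this subsequence have $r$ distinct positive components which all tend to zero. Then $\mathbb E\tanh^{(2r-1)}(h_\infty)$ equals $T$ if $r=1$, and vanishes if $r\ge2$.

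*Proof.* For $v\in\mathbb C^r$ define

$$R_j(v,t)=\frac{\sin(t\sqrt{v_j})}{t\sqrt{v_j}}\prod_{i\ne j}\cos(t\sqrt{v_i}),\qquad\Delta(v,t)=\sum_{j=1}^r\frac{R_j(v,t)}{\prod_{i\ne j}(v_j-v_i)}$$

Since $R_i=R_j$ when $v_i=v_j$, the function $\Delta$ is entire in $v$. The maximum principle on the polydisk $|v_j|\le j\delta$, with $\delta$ small, gives $|\Delta(v,t)|\le\text{const}\cdot e^t$ there.

For $v$ near zero, $\Delta$ is the product of $\prod_i\cos(t\sqrt{v_i})$ and the divided difference of $s\mapsto\tan(t\sqrt s)/(t\sqrt s)$ at $v_1,\dots,v_r$. Thus $\Delta(0,t)=c_rt^{2r-2}$, where $c_r>0$ is the coefficient of $z^{2r-1}$ in $\tan z$.

Now let $v_1,\dots,v_r$ be the squares of the given components, and let $\tilde\varphi(t)$ be the product of $\cos x_jt$ over all other components. A linear combination of the equations (1.7) shows that

$$\int_0^\infty\Delta(v,t)\,\tilde\varphi(t)\,\frac{t\,dt}{\sinh(\pi t/2)}$$

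equals $T$ for $r=1$, and zero for $r\ge2$. We have $v\to0$ and $\tilde\varphi\to\varphi$. By (1.6), the integral converges to $(-1)^{r-1}c_r\,\mathbb E\tanh^{(2r-1)}(h_\infty)$. ∎

Let $z_1<\dots<z_L$ be the distinct nonzero values of $|x_\mu|$. The *type* of $x$ is the map that assigns to $\mu$ the label $\pm i$ if $x_\mu=\pm z_i$, and the label 0 if $x_\mu=0$. To count the solutions of one type, we use two known theorems.

(K) (Khovanskii [9]; see [10, Corollary 3.3].) The common zero set in $\mathbb R^L$ of finitely many real polynomials of degree at most $D$ in $z_1,\dots,z_L,e^{2z_1},\dots,e^{2z_L}$ has at most $C_LD^{2L}$ connected components, where $C_L$ depends only on $L$.

(A) (Ax [11].) If $f_1,\dots,f_m$, with $m\ge1$, are analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

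**Proposition 3.2.** The number of solutions of a given type with $L$ values is at most $C_L(p+1)^{2L(L+1)}$.

*Proof.* We may assume that all labels are nonnegative. Let $n_i$ be the number of indices with label $i$, and let $S_i$ be the sum of the corresponding signs. Then

$$Tn_iz_i=\mathbb E\Big[S_i\tanh\sum_{l=1}^Lz_lS_l\Big],\qquad1\le i\le L \tag{3.1}$$

The right side is a sum of at most $(p+1)^L$ rational functions of $e^{2z_1},\dots,e^{2z_L}$, each of degree at most $p$ and with a positive denominator. After clearing denominators, (K) applies with $D=(p+1)^{L+1}$.

It remains to show that every connected component is a point. Otherwise the real analytic set (3.1) would contain a nonconstant analytic arc $z(t)$. Among the functions $2z_i(t)$, choose a maximal family $f_1,\dots,f_m$ that is independent over $\mathbb Q$ modulo constants. The field $\mathbb C(e^{2z_1},\dots,e^{2z_L})$ is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_m})$, so its transcendence degree is at most $m$. But it contains $f_1,\dots,f_m$, by (3.1). This contradicts (A). ∎

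*Proof of Theorem 1.2.* Suppose that $L\to\infty$ along a sequence of solutions. For every $r$, the $r$ smallest values tend to zero, because $\|x\|\le\beta$. By Proposition 3.1, the odd, real analytic function $s\mapsto\mathbb E\tanh(s+h_\infty)$ is linear. This is impossible, since it is bounded and strictly increasing.

Hence $L\le M$ for some $M=M(\beta)$. There are then at most $(2M+1)^p$ types, and (i) follows from Proposition 3.2.

If $\beta$ is not resonant, Proposition 3.1 with $r=1$ and $r=2$ shows that there is a $\delta>0$ such that $z_2\ge\delta$ for every solution with $L\ge2$. Thus all but at most $\beta^2/\delta^2$ indices have a label in $\{0,1,-1\}$. The number of such types is at most $3^p$ times a polynomial in $p$, which proves (ii). ∎

## 4. THE RESONANT TEMPERATURES

To prove Theorem 1.3, we look for solutions of the form

$$x=\frac{\pi}{2b}\big(\gamma_1,\gamma_2,\underbrace{\pi,\dots,\pi}_{k},\underbrace{\eta_1,\dots,\eta_1}_{n},\underbrace{\eta_2,\dots,\eta_2}_{n},0,\dots,0\big),\qquad\gamma_i=\pi j_i+\theta_i \tag{4.1}$$

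where $k\ge2$, $j_1$, and $j_2$ are even integers. The first $k+2$ components will be chosen so as to create a resonance. They then allow two different small values $\eta_1,\eta_2$ for every large $n$, at a temperature that does not depend on $n$.

Given a function $\chi$, write

$$\langle f\rangle=\int_0^\infty f(\tau)\cos^k(\pi\tau)\cos(\gamma_1\tau)\cos(\gamma_2\tau)\,\chi(\tau)\,\frac{d\tau}{\sinh b\tau} \tag{4.2}$$

Substitute $t=2b\tau/\pi$ in (1.7). We see that (4.1) is a solution if, for $\chi=\cos^n(\eta_1\tau)\cos^n(\eta_2\tau)$,

$$\Big(\frac{2b}\pi\Big)^2\Big\langle\frac{\tan g\tau}g\Big\rangle=T,\qquad g=\pi,\gamma_1,\gamma_2,\eta_1,\eta_2 \tag{4.3}$$

The limit $n\to\infty$ corresponds to $\chi=e^{-s\tau^2}$. With this choice of $\chi$, we define the following functions of $z=(b,s,\theta_1,\theta_2)$:

$$\begin{gathered}U_0=\Big(\frac{2b}\pi\Big)^2\Big\langle\frac{\tan\pi\tau}\pi\Big\rangle,\qquad U_i=\Big\langle\tan\gamma_i\tau-\frac{\gamma_i}\pi\tan\pi\tau\Big\rangle\quad(i=1,2)\\U_3=\Big\langle\tau-\frac{\tan\pi\tau}\pi\Big\rangle,\qquad B_3=\langle\tau^3\rangle,\qquad B_5=\langle\tau^5\rangle\end{gathered} \tag{4.4}$$

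Let $U=(U_0,U_1,U_2,U_3)$. Wherever $B_5\ne0$ and the derivative $DU$ is invertible, we set

$$\lambda=\frac{5s}{12B_5}\Big[\partial_s^2B_3-DB_3\,(DU)^{-1}\partial_s^2U\Big] \tag{4.5}$$

**Proposition 4.1.** Fix $k,j_1,j_2$. Let $z_0$ be a point with $b,s>0$ and $\gamma_1\gamma_2\neq0$, at which

$$U=(T,0,0,0),\quad T>0,\quad B_3=0,\quad B_5\ne0,\quad\det DU\ne0,\quad1<\lambda<2$$

Then $\mathcal N(1/T,p)>5^p$ for all large $p$.

*Proof.* We introduce unknowns $\zeta\in\mathbb R^4$ and $R\in(\frac12,1)$ by

$$z=z_0+\zeta/n,\qquad\eta_{1,2}^2=\frac sn\big(1\pm\sqrt{2R-1}\big)$$

where $s$ is the second component of $z$. All estimates below are uniform for $(\zeta,R)$ in compact sets. For $\tau\le n^{1/10}$,

$$\cos^n(\eta_1\tau)\cos^n(\eta_2\tau)=e^{-s\tau^2}\Big[1-\frac{s^2R}{3n}\tau^4+O\Big(\frac{\tau^6+\tau^8}{n^2}\Big)\Big]$$

$$\frac{\tan\eta_i\tau}{\eta_i}=\tau+\frac{\eta_i^2\tau^3}3+\frac{2\eta_i^4\tau^5}{15}+O\Big(\frac{\tau^7}{n^3}\Big)$$

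Once the poles are cancelled, the integrands in (4.3) are bounded by $\tau/\sinh b\tau$. So the range $\tau>n^{1/10}$ contributes less than any power of $1/n$.

Define $U^{(n)}$ as in (4.4), but with the exact $\chi$, and with the term $\tau$ in $U_3$ replaced by $\tan(\eta_1\tau)/\eta_1$. With the same $\chi$, let

$$B^{(n)}=\frac3{\eta_1^2-\eta_2^2}\Big\langle\frac{\tan\eta_1\tau}{\eta_1}-\frac{\tan\eta_2\tau}{\eta_2}\Big\rangle$$

The system (4.3) is equivalent to $U^{(n)}=(T,0,0,0)$ and $B^{(n)}=0$. Since $\tau^4e^{-s\tau^2}=\partial_s^2e^{-s\tau^2}$ and $B_3(z_0)=0$, the expansions above give

$$\begin{aligned}n\big[U^{(n)}-(T,0,0,0)\big]&\to DU\,\zeta-\tfrac13s^2R\,\partial_s^2U\\nB^{(n)}&\to DB_3\,\zeta-\tfrac13s^2R\,\partial_s^2B_3+\tfrac45sB_5\end{aligned} \tag{4.6}$$

with all coefficients evaluated at $z_0$.

The limit is an invertible affine function of $(\zeta,R)$, and its zero has $R=1/\lambda\in(\frac12,1)$. By Brouwer's theorem, (4.3) has a solution near this zero for every large $n$. For this solution, $0<\eta_2<\eta_1<\min\{\pi,|\gamma_1|,|\gamma_2|\}$.

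Given a large $p$, let $p'=p-k-2$ and $n=\lfloor2p'/5\rfloor$. By Stirling's formula, the number of images of (4.1) under the symmetries is at least

$$\binom p{k+2}\frac{4^n\,p'!}{n!\,n!\,(p'-2n)!}\ge c\,p^{k+1}5^p$$

where $c>0$ does not depend on $p$. ∎

To satisfy the hypotheses, we let $k\to\infty$. The factor $\cos^k(\pi\tau)$ then concentrates on the integers. The peak at the origin contributes a term that can be adjusted by choosing $j_i$ of order $k^{1/3}$. Let

$$\rho_l=\frac{e^{-sl^2}}{\sinh bl},\qquad q_l=\rho_l\cos l\theta_1\cos l\theta_2$$

$$S_1=\sum_{l\ge1}\rho_l\sin l\theta_1\cos l\theta_2,\qquad S_2=\sum_{l\ge1}\rho_l\cos l\theta_1\sin l\theta_2$$

**Proposition 4.2.** Let $\kappa_1,\kappa_2$ be nonzero real numbers, and choose even integers $j_i=j_i(k)$ such that $\pi j_i^3/(6k)\to\kappa_i$. Then the functions (4.4), multiplied by $\sqrt{\pi k/2}$, converge as $k\to\infty$ to

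$$\bar U_0=\frac{2b}{\pi^2},\quad\bar U_i=\frac{\kappa_i}b+S_i,\quad\bar U_3=\sum_{l\ge1}lq_l,\quad\bar B_3=\sum_{l\ge1}l^3q_l,\quad\bar B_5=\sum_{l\ge1}l^5q_l \tag{4.7}$$

The convergence is locally uniform in $\{b,s>0\}$, together with all derivatives.

*Proof.* All these functions are holomorphic in $z$. It therefore suffices to prove uniform convergence on a small complex neighborhood of each real point.

Write $\tau=l+u$, with $l$ an integer and $|u|\le\frac12$. We have $|\cos\pi\tau|^{k-1}\le e^{-(k-1)\pi^2u^2/2}$. Together with the decay of $e^{-s\tau^2}$, this allows us to use dominated convergence in $l$ and in the variable $u\sqrt k$.

The weight $\sqrt{\pi k/2}\,\cos^k\pi\tau$ has asymptotic mass 1 near each $l\ge1$. Since $\gamma_i=O(k^{1/3})$, both $\gamma_iu$ and $\gamma_i\sin\pi u$ tend to zero on the scale $u=O(k^{-1/2})$. As $j_i$ is even, $\gamma_i\tau\to l\theta_i$ modulo $2\pi$. The intervals with $l\ge1$ thus produce the sums in (4.7), and contribute nothing to $\bar U_0$.

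On $[0,\frac12]$, the weight has asymptotic mass $\frac12$ and second moment $(1+o(1))/(2\pi^2k)$. This gives $\bar U_0$, and nothing for $\bar U_3$, $\bar B_3$, $\bar B_5$. For $U_1$ and $U_2$ we use that

$$\sin\gamma_i\tau\cos\pi\tau-\frac{\gamma_i}\pi\cos\gamma_i\tau\sin\pi\tau$$

is $O(|\gamma_i|^3\tau^3)$ on this interval, and equals $(1+o(1))\gamma_i^3\tau^3/3$ for $\tau=O(k^{-1/2})$. The contribution is therefore $(1+o(1))\gamma_i^3/(6\pi^2bk)$, which tends to $\kappa_i/b$. ∎

Let $\bar\lambda$ be defined by (4.5) from the functions (4.7).

**Proposition 4.3.** There are nonzero $\kappa_1,\kappa_2$ and a point $\bar z$ with $b,s>0$ such that

(a) $(\bar U_1,\bar U_2,\bar U_3,\bar B_3)$ vanishes at $\bar z$, and its derivative there is invertible;

(b) $\bar B_5\ne0$, $\det D\bar U\ne0$, and $\bar\lambda=3/2$ at $\bar z$.

*Proof.* Let $\delta=e^{-b}$, so that $\rho_l=2\delta^le^{-sl^2}/(1-\delta^{2l})$. All asymptotic statements refer to $b\to\infty$ and are uniform in $0\le s\le1$. Put

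$$\theta_1=\frac\pi2+\delta^3t_1,\qquad\theta_2=\frac\pi4+\delta^2t_2$$

For bounded $t_1,t_2$ we have

$$\delta^{-4}q_1\to-\sqrt2\,e^{-s}t_1,\qquad\delta^{-4}q_2\to4e^{-4s}t_2,\qquad\delta^{-4}q_4\to-2e^{-16s}$$

The other $q_l$ contribute $O(\delta^5)$ to the sums in (4.7). These estimates may be differentiated with respect to $t_1,t_2$.

In the limit, the equations $\bar U_3=\bar B_3=0$ become a nonsingular linear system for $t_1,t_2$, whose solution has $q_1=16q_4$ and $q_2=-10q_4$. By the implicit function theorem, for large $b$ the exact equations have a bounded solution that is continuous in $s$. At this solution,

$$\bar B_5\sim(16-320+1024)q_4\sim-720\rho_4,\qquad S_1\sim\rho_1/\sqrt2,\qquad S_2\sim-\rho_2 \tag{4.8}$$

We take for $\kappa_i$ the value of $-bS_i$ at this point. Then $\kappa_i\neq0$ and $\bar U_1=\bar U_2=0$.

Next we differentiate (4.7), with $\kappa_1,\kappa_2$ held constant. Writing $\partial'=(\sqrt2\rho_2/\rho_1)\,\partial_{\theta_1}$, we obtain the following limits.

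| Function | Divided by | $\partial_b$ | $\partial_s$ | $\partial'$ | $\partial_{\theta_2}$ | $\partial_s^2$ |
|---|---|---|---|---|---|---|
| $\bar U_1$ | $\rho_1/\sqrt2$ | $-1$ | $-1$ | $0$ | $-1$ | $1$ |
| $\bar U_2$ | $-\rho_2$ | $-2$ | $-4$ | $1$ | $0$ | $16$ |
| $\bar U_3$ | $\rho_2$ | $0$ | $0$ | $-1$ | $4$ | $0$ |
| $\bar B_3$ | $\rho_2$ | $0$ | $0$ | $-1$ | $16$ | $0$ |

The matrix of first derivatives has determinant $-24$, so (a) holds for large $b$.

The function $\bar U_0$ is a nonzero multiple of $b$, and the minor formed by the first three rows and the columns $\partial_s,\partial',\partial_{\theta_2}$ equals $-8$. Thus $D\bar U$ is invertible. In the basis $\partial_b,\partial_s,\partial',\partial_{\theta_2}$, the table gives

$$(D\bar U)^{-1}\partial_s^2\bar U\to\big(0,-\tfrac52,6,\tfrac32\big)$$

The bracket in (4.5) is therefore asymptotic to $-18\rho_2$. By (4.8),

$$\bar\lambda=\frac{s\rho_2}{96\rho_4}(1+o(1))=\frac s{96}\,e^{2b+12s}(1+o(1))$$

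Now fix a large $b$. Then $\bar\lambda$ is a continuous function of $s$ that vanishes at $s=0$ and exceeds 2 at $s=1$. Hence $\bar\lambda=3/2$ for some $s\in(0,1)$. ∎

*Proof of Theorem 1.3.* Take $\kappa_1,\kappa_2$, and $\bar z$ from Proposition 4.3, and choose $j_i(k)$ as in Proposition 4.2. By (a), for every large even $k$ the map $(U_1,U_2,U_3,B_3)$ has a zero $z_k$, with $z_k\to\bar z$.

The quantity (4.5) is unchanged when all functions (4.4) are multiplied by the same constant. By (b), for large $k$ we thus have $B_5\ne0$, $\det DU\ne0$, and $1<\lambda<2$ at $z_k$. Also $|\gamma_i|\to\infty$. Finally, if $\bar b$ denotes the first component of $\bar z$,

$$T_k:=U_0(z_k)=\frac{2\bar b}{\pi^2}\sqrt{\frac2{\pi k}}\,(1+o(1))$$

is positive and tends to zero. Proposition 4.1 gives the assertion with $\beta_k=1/T_k$. ∎

## REFERENCES

1. J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79**:2554 (1982).
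2. H. Koch and J. Piasko, Some rigorous results on the Hopfield neural network model, *J. Stat. Phys.* **55**:903 (1989).
3. D. J. Amit, H. Gutfreund, and H. Sompolinsky, Spin-glass models of neural networks, *Phys. Rev. A* **32**:1007 (1985).
4. J. L. van Hemmen, D. Grensing, A. Huber, and R. Kühn, Nonlinear neural networks I, II, *J. Stat. Phys.* **50**:231, 259 (1988).
5. M. Shcherbina and B. Tirozzi, The free energy of a class of Hopfield models, *J. Stat. Phys.* **72**:113 (1993).
6. A. Bovier and V. Gayrard, Hopfield models as generalized random mean field models, arXiv:cond-mat/9607103 (1996).
7. V. Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879 (2025).
8. U. Haagerup, The best constants in the Khintchine inequality, *Studia Math.* **70**:231 (1981).
9. A. G. Khovanskii, *Fewnomials* (American Mathematical Society, Providence, 1991).
10. A. Gabrielov and N. Vorobjov, Complexity of computations with Pfaffian and Noetherian functions, in *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations* (Kluwer, Dordrecht, 2004), p. 211.
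11. J. Ax, On Schanuel's conjectures, *Ann. of Math.* **93**:252 (1971).
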